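# Nearly Tight Width Bounds for Fully Packed Grid Storage with Out-of-Order Arrivals and Departures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how wide a fully packed storage grid must be to operate without relocations when both the arrival order and the departure order are uncertain. Labeled loads enter and leave a grid of $r$ rows through one side. Earlier work assumes exact arrivals and lets loads planned at most $k$ positions apart depart out of order. It places the required number of columns between $2k+3$ and $3k+3$. Here the arrivals are perturbed as well, with their own bound $j$, and one arrangement, fixed in advance, must serve all perturbations of both orders. For $j,k\ge1$ and $r\ge2$, we prove that $2j+2k+4$ columns are necessary in the worst case. For $j=k$ this is $4k+4$, and we show that $4k+7$ columns suffice whenever $r\ge 2k+4$. For $1\le j\le k\le 2j+1$, we match the lower bound up to an additive $O(1+k/\sqrt r)$. Both constructions run in polynomial time.

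## Introduction

Cross-docks and container terminals often receive a batch of uniform loads and later send them out in a different order. Packing the loads into a grid without aisles saves space, but a load that blocks another must be relocated. With both orders known, three columns are enough to avoid all relocations (Geft, Bekris, and Yu 2025).

Geft et al. (2026) extend this guarantee to departures that deviate from the plan by a *$k$-bounded perturbation*. They prove that $3k+3$ columns suffice and that $2k+3$ are necessary. Their bounds concern uncertainty in one of the two phases. Their construction splits the loads by departure position modulo $k+1$, which gives no separation in the arrival order. Since inbound vehicles are also subject to delays, this paper asks: *how many columns are needed when both orders are perturbed?*

**Contribution.** We consider arrangements, fixed before storage begins, that tolerate every $j$-bounded perturbation of the arrivals and every $k$-bounded perturbation of the departures. The table gives worst-case widths at full capacity with $r\ge2$ rows.

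| Setting | Necessary | Sufficient |
|---|---|---|
| $j=0$ (Geft et al. 2026) | $2k+3$ | $3k+3$ |
| $j=k\ge1$ and $r\ge2k+4$ | $4k+4$ | $4k+7$ |
| $1\le j\le k\le2j+1$ | $2j+2k+4$ | $2j+2k+O(1+k/\sqrt r)$ |

**Upper bounds.** A joint sweep over the two orders separates the loads into self-supporting walls and $j+k+2$ chains. We then pack these pieces without wasting a cell. Our bounds hold for every width at or above the stated value.

**Lower bound.** For $j,k\ge1$, we force $2j+2k+4$ loads into the front row. In particular, $3k+3$ columns do not suffice for $j=k\ge1$.

For $k>2j+1$, our upper bound is $5k/2+j+O(1+k/\sqrt r)$, which we do not match from below.

## Related Work

Puzzle-based storage studies retrieval from grids with very few empty cells (Gue and Kim 2007). Ordered retrieval has mostly been studied for stacks, through the Block Relocation Problem (Caserta, Schwarze, and Voß 2012). In that setting, Boge, Goerigk, and Knust (2020) consider uncertain retrieval priorities, and Boschma, Mes, and de Vries (2023) treat uncertainty in both phases by approximate dynamic programming.

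The closest works are those of Geft, Bekris, and Yu (2025) and Geft et al. (2026), whose model and adjacency conditions we use. The three-column algorithm of the former pairs an early-departing load with a late-arriving one in adjacent columns, and sets aside loads that are both. Our ladders and chains generalize this idea to margins in both orders. Our lower bound builds on the latter's observation that a cell outside the front row has at most one neighbor in it. Zhang et al. (2026) execute such arrangements with multiple robots, under departure uncertainty. We know of no earlier width bound for simultaneous perturbation of both orders.

Two standard ideas also appear. Lemma 1(c) is greedy interval coloring, and the splicing in Lemma 3 resembles preemptive scheduling on uniform machines (Gonzalez and Sahni 1978).

## Problem Definition

The storage area has $r\ge2$ rows, numbered from the bottom, and $c$ columns. Its bottom side is open. There are $n=rc$ labeled loads, which move one at a time through horizontally or vertically adjacent empty cells. All loads are stored before any is retrieved. The planned arrival and departure sequences are $A$ and $D$.

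An *arrangement* assigns the loads to distinct cells. It *satisfies* an arrival (departure) sequence if the loads can be stored into it (retrieved from it) in that order without relocating any load.

**Definition 1.** A reordering of a sequence $S$ is a *$k$-bounded perturbation* if every pair it inverts is at most $k$ positions apart in $S$. An arrangement is *$(j,k)$-robust* if it satisfies all $j$-bounded perturbations of $A$ and all $k$-bounded perturbations of $D$.

**Problem 1.** Given $j$, $k$ and $r$, determine the widths $c$ for which every pair $A,D$ admits a $(j,k)$-robust arrangement.

**Remark 1.** Upper bounds extend to $n<rc$: add dummy loads that arrive last and depart first, and leave their cells empty.

## Analysis of Solutions Without Relocations

We first restate robustness as a local condition. We then develop the sweep and the packing tools, and use them to prove the bounds.

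### Preliminary analysis

Throughout, let
$$p=k+1,\qquad q=j+1,\qquad w=p+q.$$
Let $\sigma(v)$ be the position of load $v$ in $D$, and let $\tau(v)$ be its position in $A^R$, the reverse of $A$.

**Definition 2.** A load $u$ is a *$D$-support* of $v$ if $\sigma(u)+p\le\sigma(v)$, and an *$A$-support* of $v$ if $\tau(u)+q\le\tau(v)$. Write $u\prec v$ if both hold. A placed load is *valid* if it lies in the bottom row, or is adjacent to a $D$-support and to an $A$-support, possibly the same load.

We use two facts from Geft et al. (2026, Observation 1 and Proposition 1). First, an arrangement satisfies an arrival sequence exactly when it satisfies its reverse as a departure sequence. Second, a full arrangement satisfies all $k$-bounded perturbations of a departure sequence exactly when each load outside the bottom row has a neighbor at least $k+1$ positions earlier in that sequence. Reversal preserves bounded perturbations, so these facts give the following.

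**Proposition 1.** *A full arrangement is $(j,k)$-robust if and only if all its loads are valid.*

This condition is symmetric in $(\sigma,p)$ and $(\tau,q)$, so we may assume $j\le k$.

A *chain* is a possibly empty sequence $v_1\prec v_2\prec\cdots$. The relation $\prec$ is transitive.

**Observation 1.** *A chain can fill any connected region of its size that meets the bottom row, with all its loads valid.*

Indeed, assign the loads in order along a breadth-first search from a bottom cell of the region.

### Separating the loads into walls and chains

A *wall* is a group of adjacent columns of one of two kinds. A *ladder* has an X-column on the left and a Y-column on the right. A *triple* has a Y-column between two X-columns. A *frame* is a collection of walls with $P\ge p$ X-columns and $Q\ge q$ Y-columns in total. The positions of the walls in the grid will be chosen later.

The frame is divided into *slots*. Each row of a wall contains one *rung*, a slot consisting of the Y-cell and an adjacent X-cell (the right one in a triple). The left cell of a triple is a slot by itself. Slots are filled row by row from the bottom, visiting the walls in a fixed order. In a triple, the left cell is filled immediately after the rung.

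**The sweep.** We maintain counters $s$ and $t$, both initially $0$. A load $v$ is *reached* if $\sigma(v)\le s$ or $\tau(v)\le t$. A reached load outside the frame is *settled* if $\sigma(v)\le s-p$ and $\tau(v)\le t-q$, and is *active* otherwise. The two *windows* are
$$\{v: s-p<\sigma(v)\le s\}\quad\text{and}\quad\{v: t-q<\tau(v)\le t\}.$$

Let $x$ and $y$ be the loads with $\sigma(x)=s-p+1$ and $\tau(y)=t-q+1$. Call $x$ *stuck* if it exists, is active, and has $\tau(x)>t$. Call $y$ *stuck* if it exists, is active, and has $\sigma(y)>s$. Each step applies the first applicable rule:

1. If $s<n+p$ and $x$ is not stuck, increment $s$.
2. If $t<n+q$ and $y$ is not stuck, increment $t$.
3. If both are stuck, fill the next slot. If it is a rung, put $x$ in its X-cell and $y$ in its Y-cell, and increment both counters. Otherwise put $x$ in it and increment $s$.

The sweep stops when the frame is full or no rule applies. A stuck $x$ implies $t<n$, and a stuck $y$ implies $s<n$. Hence, if no rule applies, then $s=n+p$ and $t=n+q$, and every load outside the frame is settled.

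**Lemma 1.** *The following hold after every step.*

*(a) Every active load lies in a window. In particular, at most $w$ loads are active.*

*(b) Every load in the frame is valid using only its own wall.*

*(c) The active and settled loads are partitioned into $w$ chains, called lists.*

*(d) If $v$ is unreached, then every load in an X-column is a $D$-support of $v$, every load in a Y-column is an $A$-support of $v$, and every settled load is both.*

*Proof.* (a) A newly reached load lies in a window. An active load that leaves the first window either enters the frame or has $\tau\le t$. In the latter case it lies in the second window or is settled. The second window is symmetric.

(b) When a rung is filled, $\sigma(y)\ge s+1=\sigma(x)+p$ and $\tau(x)\ge t+1=\tau(y)+q$. So $x$ is a $D$-support of $y$, and $y$ is an $A$-support of $x$. When the left cell of a triple is filled, its load has $\tau>t$, and its neighbor in the Y-column has $\tau\le t-q$. This neighbor is therefore an $A$-support.

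The remaining supports come from below. Between consecutive placements in an X-column, $s$ grows by at least $P\ge p$. Between consecutive placements in a Y-column, $t$ grows by at least $Q\ge q$.

(c) We maintain $w$ lists in which only the last load may be active. A load that enters the frame is deleted from its list. A load $v$ reached in the current step has $\sigma(v)\ge s$ and $\tau(v)\ge t$ after the step, so $u\prec v$ for every settled $u$. Since $v$ is active, (a) shows that some list is empty or ends in a settled load. Append $v$ to that list.

(d) Loads in X-columns have $\sigma\le s-p$, and loads in Y-columns have $\tau\le t-q$. Settled loads satisfy both inequalities, while $\sigma(v)>s$ and $\tau(v)>t$. ∎

Call a run of consecutive steps *long* if it increases $s$ by at least $p$ and $t$ by at least $q$.

**Lemma 2.** *A load reached before two successive long runs is not active after them. If the frame is full and $v$ is active, then in rows $1,\dots,r-2$ every X-load is a $D$-support of $v$ and every Y-load is an $A$-support of $v$.*

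*Proof.* Suppose $\sigma(v)\le s$ before the runs; the other case is symmetric. After the first run, $v$ has left the first window. If it is still active, it lies in the second window, which it leaves during the second run. Lemma 1(a) gives the first claim.

For the second claim, let $r\ge3$. The steps between the completions of two consecutive rows of the frame form a long run. So $v$ was unreached when row $r-2$ was completed, and Lemma 1(d) applies at that time. ∎

The lists may differ greatly in size. The next lemma, needed only for Theorem 2, evens them out at the cost of a few more chains.

**Lemma 3.** *Suppose $N$ loads are settled when the sweep stops. Let $1\le b\le w$ be an integer, and let $h=\lceil w/b\rceil$. The settled loads can be partitioned into $w$ main chains, each of size at least $N/w-10h$, and $24b$ minor chains.*

*Proof.* Divide the steps into *epochs*, ending each epoch as soon as it is long. The epoch of a load is the one in which it is reached. By Lemmas 2 and 1(d), settled loads satisfy $u\prec v$ whenever the epoch of $v$ exceeds that of $u$ by at least three.

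Each list has at most two loads per epoch. To see this, let $u$ precede $v$ in a list. Just after $u$ is reached we have $s\le\sigma(u)$ and $t\le\tau(u)$. Just after $v$ is reached, $u$ is settled. The steps between these two moments form a long run. So if $u$ and $v$ share an epoch, it ends with the step that reaches $v$.

Let $H=N/w-10h$. Start with the $w$ lists, restricted to settled loads, and call them *unfinished*. We keep the average size of the unfinished chains at least $N/w$, and each of them keeps at most two loads per epoch.

While some unfinished chain $C$ has $|C|<H$, choose an unfinished $C'$ with $|C'|\ge N/w$. For an integer $i$, let $C(i)$ consist of the loads of $C$ from epochs below $i$, followed by the loads of $C'$ from epochs at least $i+2$. Define $C'(i)$ with the roles exchanged. Both are chains.

In the $z$-th iteration, allow only $i\equiv z\pmod h$. We have $C(i)=C'$ for very small $i$ and $C(i)=C$ for very large $i$. Also $|C(i)|\le|C(i+h)|+2h$. So the largest allowed $i$ with $|C(i)|\ge H$ has $|C(i)|<H+2h$.

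Declare this $C(i)$ finished, and replace $C,C'$ by the unfinished chain $C'(i)$. Set aside their at most eight loads from epochs $i$ and $i+1$. The unfinished family loses one chain and fewer than $H+2h+8\le N/w$ loads, so the bound on its average is preserved. After fewer than $w$ iterations, all $w$ chains have size at least $H$.

Each value of $i$ is used at most $\lceil w/h\rceil\le b$ times. Hence at most $8b$ loads are set aside from any epoch. Number them within their epoch. Loads with the same number and the same epoch modulo $3$ form a chain, which gives $24b$ chains. ∎

### Packing chains of unequal size

A *pedestal* is a group of adjacent columns filled from the bottom to a common height between $0$ and $r$. In a family of pedestals, we allow one exception: a pedestal of width three whose left column is one cell lower than the other two. The walls of a partly filled frame form such a family. A chain of at most $r$ loads, placed vertically, is a pedestal of width one. A chain of $r+f$ loads with $f\ge1$ is *oversized*, with *excess* $f$.

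**Lemma 4.** *Consider a family of pedestals of width at most $\beta$ and a family of oversized chains. Suppose that:*

- *the total excess equals the number of empty cells above the pedestals, and*
- *the excesses smaller than $\beta$ sum to at most $r$ times the number of empty pedestals of width one.*

*Then the pedestals and one additional column per oversized chain can be placed side by side so that the chains fill all empty cells, with all loads of these chains valid.*

*Proof.* By Observation 1, it suffices to give each chain a connected region of its size that meets the bottom row. Order the pedestals so that column heights never decrease, starting with the empty pedestals of width one. Process the chains by nondecreasing excess, building the layout from left to right.

Between chains, all cells in the columns placed so far are occupied or assigned, except for a *hole* at the top right. A hole of size $\Delta$ and width $\gamma$ consists of the rightmost
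$$\lambda_i(\Delta)=\min\{\gamma,\ \max\{0,\ \Delta-(i-1)\gamma\}\}$$
cells of the $i$-th row from the top, for $1\le i\le r$. Initially $\Delta=0$ and $\gamma=1$.

For a chain of excess $f$, append a new column and let $\Delta'=\max\{0,\Delta-f\}$. In the $i$-th row from the top, give the chain the cells at distances $\lambda_i(\Delta'),\dots,\lambda_i(\Delta)$ to the left of the new column, which itself has distance $0$. This assigns $r+\Delta-\Delta'$ cells, including a bottom cell, and leaves a hole of size $\Delta'$. If $f\ge\gamma$, then
$$\lambda_i(\Delta')\le\lambda_{i+1}(\Delta)\le\lambda_i(\Delta),$$
so the cells assigned in consecutive rows share a column and the region is connected.

If $f>\Delta$, the chain owns the whole new column and needs $f-\Delta$ more cells. Append pedestals one at a time, as needed. Give the chain the cells above each, from the bottom up and from left to right within a row, until it has enough. The first cell taken above a pedestal is in its left column. It touches the chain's region because column heights never decrease. Each later cell touches an earlier one. The cells left above the last appended pedestal form the new hole, whose width is that of the pedestal.

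It remains to check $f\ge\gamma$, which is clear when $f\ge\beta$. Chains with $f<\beta$ come first. By the second assumption, they append only pedestals of width one, so they meet $\gamma=1$. By the first assumption, pedestals never run out and no hole remains at the end. Any unused pedestals are full and are appended last. ∎

A *design* consists of a frame and integers $m\ge w$ and $e$ such that:

- $c=P+Q+m+e$;
- the frame has at least $e+1$ ladders;
- $e\cdot\max\{1,r-2\}\ge w$;
- $(m+e-w)r\ge2w$ if the frame contains a triple.

Run the sweep on this frame. A *pocket* is a single column placed between the Y-column of one ladder and the X-column of another. An empty cell is *free* if every unreached load would be valid in it. By Lemma 1(d), empty cells adjacent to a settled load are free. If the frame is full, so are the empty cells of pockets.

**Lemma 5.** *For any design, a $(j,k)$-robust arrangement can be constructed unless the sweep stops with a full frame and fewer than $mr$ settled loads.*

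*Proof.* Suppose the frame is not full. Then every load is in the frame or on a list. Add $m+e-w$ empty chains. Apply Lemma 4, using the walls and the chains of size at most $r$ as pedestals. Its first assumption holds because $n=rc$. Without triples, take $\beta=2$; the small excesses sum to at most $w\le er$. With triples, take $\beta=3$; they sum to at most $2w\le(m+e-w)r$. The walls are valid by Lemma 1(b), so all loads are valid.

Now suppose the frame is full and the lists hold at least $mr$ loads. Pad the lists to $m$ chains and form $e$ pockets. While these chains hold $mr+z$ loads with $z>0$, one of them has more than $r$ loads. Remove $\min\{r,z\}$ of its loads and place them as a vertical chain at the bottom of an unused pocket. Initially $z\le er$, so the pockets suffice. The remaining $mr$ loads fill $m$ columns by Lemma 4 with $\beta=1$. The unreached loads fill the remaining pocket cells, which are free. ∎

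We call the exception in Lemma 5 the *remaining case*. A *stack* is a column holding a chain of at most $r$ settled loads, placed from the bottom up. Its *deficit* is its number of empty cells. The lowest empty cell of a stack is free.

**Lemma 6.** *In the remaining case, take any partition of the settled loads into $m$ chains. The active loads can be placed validly in $e$ pockets. Some of the chains, including all oversized ones, can be placed validly in a block of adjacent columns, one column per chain, so that every empty cell of the block is free.*

*Proof.* Put the at most $w$ active loads in the lowest $\max\{1,r-2\}$ rows of the pockets. Each lies in the bottom row or is valid by Lemma 2.

If no chain is oversized, the block is empty. Otherwise sort the chains by decreasing size. Take the least $i$ such that the first $i$ chains hold at most $ir$ loads. It exists because fewer than $mr$ loads are settled, and $i\ge2$.

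Append placeholders to chain $i$ to bring the total to exactly $ir$. By minimality of $i$, the padded chain has fewer than $r$ elements, so it forms a pedestal. Pack the first $i$ chains by Lemma 4 with $\beta=1$, and delete the placeholders. The emptied cells lie in one column of the block. An adjacent column is full of settled loads, so these cells are free. ∎

The chains outside the block become stacks. We must still position the stacks and place the unreached loads. Call the set of unplaced loads the *pool*; its size always equals the number of empty cells. It suffices to fill the cells that are not free, since the rest of the pool can then be placed arbitrarily.

The *$\sigma$-rank* of a load in a set is its position when the set is sorted by $\sigma$, and likewise for $\tau$. Loads whose ranks differ by $z$ are at least $z$ positions apart in the full order.

### Bounds on the required number of columns

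**Theorem 1 (Upper bound, equal uncertainty).** *Let $j\le k$ and $r\ge2$. Every pair $A,D$ admits a $(j,k)$-robust arrangement if*
$$c\ \ge\ 4k+4+3\left\lceil\frac{2k+2}{\max\{1,r-2\}}\right\rceil .$$
*In particular, every $c\ge4k+7$ suffices when $r\ge2k+4$.*

*Proof.* It suffices to treat $j=k$, so $q=p$ and $w=2p$.

**Design.** Let $e$ be the ceiling in the statement. Choose $m\in\{2p,2p+1\}$ so that $c-m-e$ is even. The frame consists of $(c-m-e)/2\ge p+e$ ladders. By Lemma 5 we may assume the remaining case. Apply Lemma 6 to the lists, restricted to settled loads and padded to $m$ chains.

Number the stacks by nonincreasing deficit $d_1\ge d_2\ge\cdots$. If there are fewer than $2p$, add *absent* stacks at the end, which have deficit $0$ and occupy no column. Let $d=d_p$.

**Layout.** Line up the ladders. There are at least $p-1+e$ spaces between consecutive ladders, and $e$ of them receive the pockets. For each $i<p$, another space receives stack $p+i$ on the left and stack $i$ on the right. Stack $p$ goes just left of the first ladder, and stack $2p$ just right of the last. The block goes at the far left.

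Thus stacks $1,\dots,p$ touch X-columns, which give $D$-support to every pool load. Stacks $p+1,\dots,2p$ touch Y-columns, which give $A$-support.

**Stack $2p+1$.** If this stack exists, put it just right of stack $2p$, and let $a=d_{2p+1}$. The empty cells of stack $2p$ in rows up to $r-a$ are then free. If $a=0$, these two stacks need nothing more.

Suppose $a\ge1$. The pool has at least $(2p+1)a$ loads. Let $u_0,\dots,u_a$ be those of $\sigma$-ranks $1,1+p,\dots,1+ap$. Put $u_i$ in row $r-a+i$ of stack $2p$, omitting $u_0$ unless that stack has an empty cell in row $r-a$. The lowest of these loads is in a free cell, and each other one has a $D$-support below it.

At least $(a-1)p+1$ loads of the same pool have $\sigma$-rank above $(a+1)p$. Among them, take those of $\tau$-ranks $1,1+p,\dots,1+(a-1)p$, and fill stack $2p+1$ upward. The lowest is in a free cell. Each other one has an $A$-support below it and a $D$-support $u_i$ on its left.

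Whenever stack $2p+1$ exists, stack $2p$ is skipped in the next step.

**Stacks $p+1,\dots,2p$.** The pool now has at least $d_1+\dots+d_p\ge pd$ loads. Rank it by $\sigma$. For $1\le i\le p$, fill stack $p+i$ upward with the loads of ranks $i,i+p,i+2p,\dots$. Its deficit is at most $d$, so these ranks exist. Its lowest new load is in a free cell, and each other one has a $D$-support below it.

**Stacks $1,\dots,p$.** Let $\ell_i=\min\{d_i,d+1\}$. These numbers are nonincreasing and lie in $\{d,d+1\}$. Rank the remaining pool by $\tau$. Fill the top $\ell_i$ cells of stack $i$ upward with the loads of ranks $i,i+p,i+2p,\dots$. This uses exactly the first $\ell_1+\dots+\ell_p$ ranks, and the pool has at least $d_1+\dots+d_p$ loads.

Each of these loads, except the lowest in its stack, has an $A$-support below it. If $\ell_i=d_i$, the lowest is in the stack's lowest empty cell, which is free. Otherwise $i<p$ and the lowest is in row $r-d$. Since $d_{p+i}\le d$, the left neighbors of stack $i$ in rows up to $r-d$ are settled loads, or Y-loads if stack $p+i$ is absent. So this cell and all empty cells below it are free.

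All placed loads are valid, and only free cells remain. ∎

For $j<k$, triples let us use fewer Y-columns.

**Theorem 2 (Upper bound, unequal uncertainty).** *Let $0\le j\le k$ and $r\ge2$, and set*
$$g=\max\left\{j+1,\left\lceil\frac{k+1}{2}\right\rceil\right\},\qquad b=\left\lceil\frac{j+k+2}{\sqrt r}\right\rceil .$$
*Every pair $A,D$ admits a $(j,k)$-robust arrangement if $c\ge 2k+j+3+g+83b$. For $k\le2j+1$, this condition is $c\ge2j+2k+4+83b$.*

*Proof.* The hypothesis says $c\ge p+g+w+83b$.

**Design.** The *main walls* are $p-g$ triples and $\nu=2g-p$ ladders. They have $p$ X-columns and $g\ge q$ Y-columns. We have $0\le\nu\le q$, since $\nu=2q-p$ if $g=q$, and $\nu\le1$ otherwise. Let $\mu=q-\nu$, and note that $p-\mu=2g-q\ge q$.

Choose $F\in\{26b,26b+1\}$ so that $c-(p+g+w)-F$ is even, and use that many columns for further ladders. Since $83b\ge3F+2$, there are at least $F+1$ further ladders, enough for $F$ pockets. Set $e=2b$ and $m=w+F-e\ge w+24b$. This is a design, because $\max\{1,r-2\}\ge\sqrt r/2$ and $br\ge w$.

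By Lemma 5 we may assume the remaining case. Partition the $N$ settled loads by Lemma 3, pad to $m$ chains with an empty minor chain if needed, and apply Lemma 6.

**Layout.** The minor stacks occupy pockets other than the $e$ used for active loads, so their empty cells are free. For the main stacks, we provide $p+\nu+\mu=w$ positions:

- $p$ *X-positions*, one beside each X-column of the main walls;
- $\nu$ *Y-positions*, one beside the Y-column of each main ladder;
- $\mu$ *outer positions*, each on the far side of a different X-position, called its *partner*.

Assign the main stacks to positions in this order. Unused positions occupy no column. Place the main walls with their stacks, the further ladders with their pockets, and the block side by side.

**Size of the pool.** If there is no main stack, all empty cells are free. Otherwise let $a$ be the largest deficit of a main stack, so $a\le r-N/w+10h$. Since $hw\le2w^2/b\le2br$ and $w\le br$, the pool has at least
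$$(m+e)r-N-w\ \ge\ wa-10hw+26br-w\ \ge\ w(a+1)$$
loads.

**First pass.** For $i=1,\dots,a+1$ in turn, let $T_i$ be the first $q$ ungrouped pool loads in $\tau$-order, and then let $S_i$ be the first $p$ ungrouped pool loads in $\sigma$-order. Index each group in its defining order. The $z$-th load of $S_i$ is a $D$-support of the $z$-th load of $S_{i+1}$. The $z$-th load of $T_i$ is an $A$-support of the $z$-th load of $T_{i+1}$. It is therefore an $A$-support of every load of $S_{i+1}$, since these follow $T_{i+1}$ in $\tau$-order.

Number the Y-positions and outer positions together as $1,\dots,q$. For $1\le i\le a$, if the stack in position $z$ has an empty cell in row $r-a+i$, give it the $z$-th load of $S_{i+1}$. If $z$ is an outer position, used or not, and the stack in its partner has an empty cell in that row, give that cell the $z$-th load of $T_i$.

In each of these stacks, the lowest new load is in a free cell. Any other new load in a partner has an $A$-support below it and a $D$-support in the X-column. Any other new load in a numbered position has a $D$-support below it. It also has an $A$-support beside it, which is a Y-load, a settled load, or a load of $T_i$.

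**Second pass.** The first pass uses at most $(q+\mu)a$ loads, so at least $(p-\mu)a$ remain. Deal that many, in $\tau$-order, cyclically into $p-\mu$ piles. Since $p-\mu\ge q$, each load of a pile is an $A$-support of the next. Fill each stack in the other $p-\mu$ X-positions upward from its own pile. The X-columns supply $D$-support.

All placed loads are valid, and only free cells remain. ∎

The sweep takes $O(n)$ steps, and all later operations are explicit sorting, splicing and placement. Both constructions therefore run in polynomial time.

**Theorem 3 (Lower bound).** *Let $j,k\ge1$ and $r\ge2$. For every $c\le2j+2k+3$, some pair $A,D$ on $rc$ loads admits no $(j,k)$-robust arrangement.*

*Proof.* Assume $p\ge q\ge2$. We force $\min\{n,2w\}>c$ loads into the bottom row. Loads with $\sigma\le p$ or $\tau\le q$ must lie there, since they lack one kind of support. If $n\le w$, taking $\tau=n+1-\sigma$ forces all $n$ loads. So assume $n>w$.

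**Instance.** Let $B$ be the first $p$ loads of $D$, and let $B'$ be its last $q$ loads. Let $M=\{v_1,v_2,\dots\}$ consist of the $\min\{w,n-w\}$ loads that follow $B$, indexed in departure order. These three sets are disjoint. Let $A^R$ begin with $B'$ and continue with
$$v_{p+1},\quad v_1,\quad v_{p+2},\dots,v_{p+q},\quad v_2,\dots,v_p,$$
omitting indices above $|M|$. The other loads follow in any order.

We claim that:

$(\ast)$ No two loads of $M$ are both at least $p$ apart in $\sigma$ and at least $q$ apart in $\tau$.

Omitting loads only shortens distances, so suppose $|M|=w$. A pair at least $p$ apart in $\sigma$ has the form $v_a,v_{p+i}$ with $1\le a\le i\le q$. If $a=1$, its distance in the displayed sequence is at most $\max\{1,q-1\}=q-1$. If $a\ge2$, its positions there are $q+a$ and $i+1$, at distance $q+a-i-1\le q-1$. This proves $(\ast)$.

**Forced loads.** Consider an arrangement in which all loads are valid. The sets $B$ and $B'$ lie in the bottom row. Every $D$-support of a load of $M$ belongs to $B\cup M$, and every $A$-support belongs to $B'\cup M$. By $(\ast)$, no single load supports a load of $M$ in both ways.

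Let $M'$ be the set of loads of $M$ outside the bottom row, and suppose it is nonempty. Let $x\in M'$ minimize $\sigma$, and let $y\in M'$ minimize $\tau$. Every $D$-support of $x$ lies in the bottom row, so the adjacent one is directly below $x$. The adjacent $A$-support of $x$ is a different neighbor. It therefore lies outside the bottom row and belongs to $M'$. Hence $\tau(x)\ge\tau(y)+q$.

By symmetry, $\sigma(y)\ge\sigma(x)+p$, which contradicts $(\ast)$. So all $\min\{n,2w\}$ loads of $B\cup B'\cup M$ lie in the bottom row. ∎

**Example.** Take $j=k=1$ and a $2\times7$ grid, with $D=(1,\dots,14)$ and $A^R=(13,14,5,3,6,4,\dots)$. Any two of the loads $3,4,5,6$ are consecutive in one of the two orders. All four must join $1,2,13,14$ in the bottom row, which has only seven cells.

For square grids and $j=k\ge1$, Theorems 1 and 3 show that a robust arrangement always exists when $k\le(c-7)/4$ and can fail to exist when $k\ge(c-3)/4$.

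## Conclusion

A fully packed grid can tolerate bounded disorder in both phases with one arrangement fixed in advance. For a common bound $k\ge1$ and at least $2k+4$ rows, the required width lies between $4k+4$ and $4k+7$. For $1\le j\le k\le2j+1$, it is $2j+2k+O(1+k/\sqrt r)$.

Several questions remain. Do exactly $2j+2k+4$ columns suffice for all $j,k\ge1$? Our bounds leave a constant-factor gap for grids of bounded depth, and when $k$ is well above $2j$. Also, Theorem 3 concerns fixed arrangements only. A policy that chooses cells as the actual arrivals are observed might need fewer columns.
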